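\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Online learning on $\R^d$ with bounds on higher derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geneson, Singh, and Wang proposed three models for learning smooth functions online on an unbounded domain. Each query must be near an earlier one (Scenario~1), or errors far from earlier queries are ignored (Scenario~2), or errors are weighted by a function $g$ of that distance (Scenario~3). Their classes bound a first derivative. We ask which other derivatives can be used.

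For functions on $\R^d$ whose $k$th derivatives have $L^q$ norm at most $1$, with $1<q<\infty$, the answer depends on $\alpha=k-d/q$. In Scenario~2 the cumulative $p$-loss can be kept finite if and only if $p\ge q$ and $0<\alpha<1$. Thus at most one order works for each $d$ and $q$, and none works when $d/q$ is an integer. Scenario~1 obeys the same rule for $d\ge2$, but on the line every order works. In Scenario~3 we find the optimal loss up to constant factors for every nonincreasing weight, and one learner attains it for all $k,p,q,g$ at once. We also define a distance of order $n$ that widens the window to $0<\alpha<n$. The case $k=1$ settles when the full-gradient class of Geneson, Singh, and Wang is learnable.
\end{abstract}

\noindent{\bf Keywords}: online learning; Sobolev classes; unbounded domains; distance-weighted loss

\section{Introduction}

In the mistake-bound model for real-valued functions \cite{KL,Long,GZ,Xie}, an adversary fixes a target $f$ in a known family $\mathcal F$ and presents inputs $x_0,x_1,\dots$ one at a time. The learner guesses $\hat y_t$, is told $f(x_t)$, and pays $|\hat y_t-f(x_t)|^p$ in every round but the first. We write $\opt_p(\mathcal F)$ for the least total payment that a learner can guarantee, however long the game lasts.

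The best understood family is $\mathcal F_q$, the functions on $[0,1]$ with $\int|f'|^q\le1$. Kimber and Long \cite{KL} found that $\opt_p(\mathcal F_q)=1$ for $p,q\ge2$. After further work in \cite{Long,GZ}, Xie \cite{Xie} completed the proof that $\opt_p(\mathcal F_q)$ is finite exactly when $p,q>1$. On a cube, Doron-Arad, Mehalel, and Mossel \cite{DMM} treated Lipschitz functions using covering numbers in the supremum norm. Regret bounds for Besov classes on compact domains appear in \cite{RS,LGW}. The classes studied below have infinite covering numbers, and we need bounds that do not grow with the number of rounds.

Geneson, Singh, and Wang \cite{GSW} moved the problem to the family $\G_q$ of functions on $\R$ with $\int_\R|f'|^q\le1$. Distant queries now force infinite loss, so they introduced three scenarios based on the distance from a query to the nearest earlier one. In Scenarios~1 and~2 they obtained the value $1$ for $p\ge q\ge2$ and the value $\infty$ for $p<q$. In Scenario~3 they obtained $\sup_z zg(z)$ for $p=q=2$, and a sufficient condition for infinite loss in general. They separated Scenarios~1 and~2 by finite factors, using specially constructed finite families. For $d\ge2$ they showed that bounding the derivative along each axis-parallel line gives infinite loss, and they left open the class $\widetilde\G_{q,d}$ defined by $\int_{\R^d}\|\nabla f\|_q^q\le1$.

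\medskip
\noindent\textbf{Which derivative should be bounded?}
Cubic splines and thin-plate splines both come from a bound on second derivatives. On a compact domain, raising the order of the bound usually makes prediction easier. On $\R^d$ there is a competing effect. A bound on a high derivative allows the slope to drift over long distances, and one nearby label says nothing about the slope. It is therefore unclear which orders the three scenarios can handle, or whether they all handle the same ones. To our knowledge, this question has not been considered.

\medskip
\noindent\textbf{Results.}
Section~\ref{sec:def} defines the class $\W$ of functions on $\R^d$ whose $k$th derivatives have $L^q$ norm at most $1$. Put $\alpha=k-d/q$. Our main results, Theorems~\ref{thm:main} and~\ref{thm:sc1}, are as follows.
\begin{itemize}
\item In Scenario~1, the optimal loss is finite if and only if $p\ge q$ and either $d=1$ or $0<\alpha<1$.
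\item In Scenario~2, it is finite if and only if $p\ge q$ and $0<\alpha<1$.
\item In Scenario~3, it is infinite for every nonzero weight unless $p\ge q$ and $0<\alpha<1$. In that range it is within constant factors of
\begin{equation}\label{eq:Gamma}
\Gamma(g)=
\begin{cases}
\displaystyle\left(\int_0^\infty\bigl(z^{\alpha p}g(z)\bigr)^{\frac{2}{2-q}}\,\frac{dz}{z}\right)^{\frac{2-q}{2}}&\text{if }p=q<2,\\[2ex]
\displaystyle\sup_{z>0}\,z^{\alpha p}g(z)&\text{otherwise.}
\end{cases}
\end{equation}
\end{itemize}
The restriction $\alpha<1$ comes from the notion of distance. We add a Scenario~4 that uses a distance of order $n$ and reduces to Scenario~3 when $n=1$. There the same formula holds for $0<\alpha<n$.

Section~\ref{sec:lin} proves a dimension-free bound for learning linear functions. Section~\ref{sec:upper} uses it to build a learner that depends only on $d$ and $n$, and Section~\ref{sec:lower} gives matching adversaries. Section~\ref{sec:main} combines these bounds and applies them to $\G_q$ and $\widetilde\G_{q,d}$. Section~\ref{sec:sc1} treats Scenario~1. Section~\ref{sec:exact} computes exact values for $q=2$ and gives a convex, translation-invariant family whose loss is finite in Scenario~1 and infinite in Scenario~2. Open problems are in Section~\ref{sec:conc}.

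\section{Higher-order classes and learning scenarios}\label{sec:def}

Throughout, $d,k,n$ are positive integers, $1<q<\infty$, $p>0$, and $\alpha=k-d/q$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on these parameters. The standard basis of $\R^d$ is $e_1,\dots,e_d$. We fix a smooth function $\phi:\R^d\to[0,1]$ with $\phi(x)=1$ for $|x|\le1/2$ and $\phi(x)=0$ for $|x|\ge1$.

\begin{defn}
Let
\[
|f|_{k,q}=\Bigl(\sum_{i_1,\dots,i_k=1}^d\int_{\R^d}|\partial_{i_1}\cdots\partial_{i_k}f|^q\Bigr)^{1/q},
\qquad
\W=\{f\in C_c^\infty(\R^d):|f|_{k,q}\le1\}.
\]
\end{defn}

Compact support is the usual way to stop the adversary from adding arbitrary polynomials of degree less than $k$. Observation~\ref{obs:closure} shows that it changes nothing for $\G_q$ and $\widetilde\G_{q,d}$. The exponent $\alpha$ enters through the scaling identity
\begin{equation}\label{eq:scale}
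\bigl|h((\cdot-a)/R)\bigr|_{k,q}=R^{-\alpha}|h|_{k,q}.
\end{equation}

Learners are deterministic, and the inputs $x_0,\dots,x_m$ are distinct. Write $\eps_t=|\hat y_t-f(x_t)|$ and $\delta_t=\min_{s<t}|x_t-x_s|$. On the line, $k$ labels are needed to determine a polynomial of degree less than $k$, so we count only the rounds $t\ge k$. For $k=1$ this is the convention of \cite{GSW}. A \emph{weight} is a nonincreasing function $g:(0,\infty)\to[0,\infty)$ that is not identically zero, and we set $g(\infty)=0$.

\begin{description}
\item[Scenario 1] The inputs must satisfy $\delta_t\le1$ for all $t\ge1$. The loss is $\sum_{t\ge k}\eps_t^p$, and its minimax value is $\opt'_p$.
\item[Scenario 2] The inputs are unrestricted. The loss is the sum of $\eps_t^p$ over $t\ge k$ with $\delta_t\le1$, and its minimax value is $\opt^*_p$.
\item[Scenario 3] The inputs are unrestricted. The loss is $\sum_{t\ge k}g(\delta_t)\eps_t^p$, and its minimax value is $\opt^g_p$.
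\end{description}
Scenario~2 is the case $g=\mathbf 1_{(0,1]}$ of Scenario~3, and $\opt'_p\le\opt^*_p$.

Our additional scenario borrows the notion of local polynomial reproduction from scattered data approximation \cite{Wen}. A \emph{stencil of order $n$} for round $t$ is a list of reals $(\gamma_s)_{s<t}$ such that $\sum_s|\gamma_s|\le2^n$ and
\[
P(x_t)=\sum_{s<t}\gamma_sP(x_s)\quad\text{for every polynomial $P$ of degree less than }n.
\]
Its \emph{radius} is $\max\{|x_t-x_s|:\gamma_s\ne0\}$. Let $\delta_t^{(n)}$ be the least radius of such a stencil, or $\infty$ if there is none. Then $\delta^{(1)}_t=\delta_t$.

\begin{description}
\item[Scenario 4] This is Scenario~3 with $\delta_t^{(n)}$ in place of $\delta_t$. Its minimax value is $\opt_p^{g,n}$, so $\opt_p^{g,1}=\opt_p^g$.
\end{description}

\begin{obs}\label{obs:line}
If $y+v,\dots,y+nv$ are earlier inputs and $x_t=y+\tau v$ with $0\le\tau<1$, then $\delta_t^{(n)}\le n|v|$.
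\end{obs}

\begin{proof}
Use Lagrange interpolation along the line. The coefficient of $y+iv$ has absolute value $\prod_{l\ne i}(l-\tau)/|l-i|\le\binom ni$, and these bounds sum to less than $2^n$.
\end{proof}

Let $\overline\W$ consist of the functions that can be approximated arbitrarily well by members of $\W$ on each finite set. We take members of $\widetilde\G_{q,d}$ to be continuous and weakly differentiable, so that $\widetilde\G_{q,1}=\G_q$.

\begin{obs}\label{obs:closure}
In each scenario, every family between $\W$ and $\overline\W$ has the same opt-value as $\W$. Moreover:
\begin{enumerate}
\item If $d=1$, then $\overline\W$ contains every $f$ such that $f^{(k-1)}$ is locally absolutely continuous and $\int|f^{(k)}|^q\le1$.
\item If $k=1$ and $q>d$, then $\W\subseteq\widetilde\G_{q,d}\subseteq\overline\W$.
\end{enumerate}
\end{obs}

\begin{proof}
The restriction of $\W$ to a finite set is a symmetric convex subset of a finite-dimensional space. Hence, for $f\in\overline\W$ and $0<\eta<1$, the function $(1-\eta)f$ agrees on that set with a member of $\W$. Given a learner for $\W$, multiply its labels by $1-\eta$ and divide its guesses by $1-\eta$. This gives a learner for $\overline\W$ whose worst-case loss is at most $(1-\eta)^{-p}$ times as large. Let $\eta\to0$.

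For (1) and (2), it suffices to show that $|f\phi(\cdot/R)|_{k,q}\le1+o(1)$ as $R\to\infty$, since we can then mollify and normalize. In (1), first replace $f$ by its Taylor polynomials of degree $k-1$ outside an interval containing the given finite set. The cutoff then changes $f^{(k)}$ by $O(1/R)$ on a set of length $R$, and this change tends to $0$ in $L^q$.

In (2), Morrey's inequality bounds the oscillation of $f$ on each component of $A_R=\{R\le|x|\le2R\}$ by $CR^\alpha\|\nabla f\|_{L^q(A_R)}=o(R^\alpha)$. Summing over dyadic radii gives $\sup_{|x|\le R}|f|=o(R^\alpha)$. Therefore $\|f\,\nabla[\phi(\cdot/R)]\|_q=o(R^{\alpha-1+d/q})=o(1)$.
\end{proof}

It is convenient to discretize \eqref{eq:Gamma}. Suppose that $p\ge q$ and $\alpha>0$. Set $r=2/(2-q)$ if $p=q<2$, and $r=\infty$ otherwise. For $j\in\Z$, let $w_j=2^{j\alpha p}g(2^j)$. On $[2^j,2^{j+1}]$ we have $2^{-\alpha p}w_{j+1}\le z^{\alpha p}g(z)\le2^{\alpha p}w_j$. Consequently,
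\begin{equation}\label{eq:dyadic}
\Gamma(g)\asymp\|w\|_r.
\end{equation}

\section{Linear functions with infinitely many coordinates}\label{sec:lin}

Let $I$ be a countable set. In this section the target is a vector $\theta\in\R^I$. In round $t$ the learner sees $a_t\in\ell^1(I)$, guesses $\hat y_t$, and is told $y_t=\langle\theta,a_t\rangle$. For $p=2$, a bound like the following one is classical \cite{CLW}. We also need it for $p<2$.

The proof runs weighted majority \cite{LW} at every dyadic accuracy, in the spirit of the multiscale medians of \cite{LPS}. It compares the prior with a translate of itself, as in \cite{DT,Ger}, and it combines the accuracies by intersecting intervals, as in Lepski's method \cite{Lep}.

\begin{thm}\label{thm:lin}
There is a single learner such that, for every $p>1$, every $\theta\in\ell^p(I)$, and every finite sequence with $\|a_t\|_1\le1$,
\[
\sum_t|\hat y_t-y_t|^p\le\frac{7\cdot24^p}{1-2^{1-p}}\,\|\theta\|_p^p.
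\]
\end{thm}

\begin{proof}
Let $\pi$ be the law of $\xi=(\xi_i)_{i\in I}$, where the $\xi_i$ are independent with density $e^{-|u|}/2$. The series $\langle\xi,a_t\rangle$ converges absolutely almost surely, and $\int|\langle\xi,a_t\rangle|\,d\pi\le1$.

\smallskip\noindent\textbf{Step 1: one level.}
For each level $\lambda\in\{2^j:j\in\Z\}$, the learner keeps a function $W_\lambda$ of $\xi$, initially $1$. In round $t$, let $m_\lambda$ be a median of $\lambda\langle\xi,a_t\rangle$ under the measure $W_\lambda\,d\pi$, and put $J_\lambda=[m_\lambda-6\lambda,m_\lambda+6\lambda]$. We say that level $\lambda$ \emph{fails} if $y_t\notin J_\lambda$. In that case the learner halves $W_\lambda(\xi)$ for every $\xi$ with $|\lambda\langle\xi,a_t\rangle-y_t|>6\lambda$. Otherwise $W_\lambda$ is unchanged.

Fix $\theta$ and the input sequence, and let $M_\lambda$ be the number of failures at level $\lambda$. Each failure halves at least half of the mass, so at the end $\int W_\lambda\,d\pi\le(3/4)^{M_\lambda}$.

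Define the finitely supported vector $u$ by $u_i=\theta_i/\lambda$ if $|\theta_i|>\lambda$, and $u_i=0$ otherwise. Since $\|\lambda u-\theta\|_\infty\le\lambda$, we have
\[
|\lambda\langle\xi+u,a_t\rangle-y_t|\le\lambda|\langle\xi,a_t\rangle|+\lambda.
\]
By Markov's inequality, a given failure halves $W_\lambda(\xi+u)$ with $\pi$-probability at most $1/5$. A change of variables followed by Jensen's inequality gives
\[
\int W_\lambda\,d\pi\ge e^{-\|u\|_1}\int W_\lambda(\xi+u)\,d\pi(\xi)\ge e^{-\|u\|_1}\,2^{-M_\lambda/5}.
\]
Since $\ln(4/3)-(\ln2)/5>1/7$, we obtain
\begin{equation}\label{eq:fail}
M_\lambda\le\frac7\lambda\sum_{i:|\theta_i|>\lambda}|\theta_i|.
\end{equation}
In particular, no level $\lambda\ge\|\theta\|_\infty$ ever fails.

\smallskip\noindent\textbf{Step 2: combining the levels.}
In round $t$, the sets $K_\lambda=\bigcap_{\lambda'\ge\lambda}J_{\lambda'}$ are compact and nested, and they are nonempty for large $\lambda$. The learner guesses a point that lies in all the nonempty ones. If no level fails, then $\hat y_t=y_t$. Otherwise, let $\lambda$ be the largest failing level. Both $y_t$ and $\hat y_t$ lie in $K_{2\lambda}$, so $|\hat y_t-y_t|\le24\lambda$. By \eqref{eq:fail},
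\[
\sum_t|\hat y_t-y_t|^p\le24^p\sum_\lambda\lambda^pM_\lambda
\le7\cdot24^p\sum_i|\theta_i|\sum_{\lambda<|\theta_i|}\lambda^{p-1}.
\]
The inner sum is at most $|\theta_i|^{p-1}/(1-2^{1-p})$.
\end{proof}

\section{One learner for all weights}\label{sec:upper}

When $k\ge2$, copying the nearest label is not enough, even if $0<\alpha<1$. Take the target $cR^\alpha\phi(x/R)$, and sweep parallel lines one unit apart in steps of $1/2$. Copying then errs by order $R^{\alpha-1}$ at order $R^d$ inputs, for a $q$-loss of order $R^{(k-1)q}$. We instead use Theorem~\ref{thm:lin} to learn the difference between the copied label and the true one.

We expand the target as in Frazier and Jawerth \cite{FJ}. Write $\hat f(\zeta)=\int f(x)e^{-\mathrm i\zeta\cdot x}dx$. Fix a smooth real even function $\chi$, supported in $\{1/2\le|\zeta|\le2\}$, with $\sum_{j\in\Z}\chi(2^j\zeta)=1$ for $\zeta\ne0$. Fix a real Schwartz function $\psi$ with $\hat\psi=1$ on $\{|\zeta|\le2\}$ and $\hat\psi=0$ on $\{|\zeta|\ge3\}$. For $f\in C_c^\infty(\R^d)$, $j\in\Z$, and $\nu\in\Z^d$, define
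\[
\hat f_j(\zeta)=\chi(2^j\zeta)\hat f(\zeta),\qquad \psi_{j,\nu}(x)=\psi(2^{-j}x-\nu).
\]

The function $h=f_j(2^j\,\cdot)$ has Fourier support in $\{|\zeta|\le2\}$. Thus $h=h*\psi$, and Poisson summation gives $h=\sum_\nu h(\nu)\psi(\cdot-\nu)$. Also $f=\sum_jf_j$, with $\sum_j\|f_j\|_\infty\le C\|\hat f\|_1$. We obtain the absolutely convergent expansion
\begin{equation}\label{eq:expand}
f(x)=\sum_{j,\nu}f_j(2^j\nu)\,\psi_{j,\nu}(x).
\end{equation}
For $p\ge1$, applying H\"older's inequality to $h=h*\psi$ and using $\sup_x\sum_\nu|\psi(x-\nu)|<\infty$ gives
\begin{equation}\label{eq:sample}
\sum_\nu|f_j(2^j\nu)|^p\le C2^{-jd}\|f_j\|_p^p,\qquad \|f_j\|_\infty\le C2^{-jd/q}\|f_j\|_q.
\end{equation}

We use the Littlewood--Paley inequality \cite[Theorem~6.1.2]{Gra}. It states that if $\eta$ is a Schwartz function with integral zero and $\eta_j=2^{-jd}\eta(2^{-j}\cdot)$, then $\|(\sum_j|\eta_j*h|^2)^{1/2}\|_q\le C_{\eta,q}\|h\|_q$ for $1<q<\infty$. Apply it to $h=\partial_{i_1}\cdots\partial_{i_k}f$ with $\hat\eta(\zeta)=(-\mathrm i)^k\zeta_{i_1}\cdots\zeta_{i_k}|\zeta|^{-2k}\chi(\zeta)$. Summed over $i_1,\dots,i_k$, the functions $\eta_j*h$ give $2^{-jk}f_j$. Hence
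\begin{equation}\label{eq:LP}
\|S\|_q\le C|f|_{k,q},\qquad\text{where } S=\Bigl(\sum_j|2^{-jk}f_j|^2\Bigr)^{1/2}.
\end{equation}

The next lemma restates classical embeddings of Sobolev spaces into Besov spaces. The case $p>q$ is a form of Jawerth's embedding \cite{Jaw}.

\begin{lem}\label{lem:coef}
Let $p\ge q$, $\alpha>0$, and $f\in\W$. Put $s_j=2^{-j\alpha p}\sum_\nu|f_j(2^j\nu)|^p$. Then $\|s\|_{r'}\le C$, where $1/r+1/r'=1$.
\end{lem}

\begin{proof}
Let $u_j=2^{-jk}|f_j|$ and $b_j=2^{-jd/q}$. By \eqref{eq:sample}, we have $s_j\le Cb_j^{q-p}\int u_j^p$.

If $p=q\ge2$, then $r'=1$ and $\sum_ju_j^q\le S^q$, so \eqref{eq:LP} applies. If $p=q<2$, then $r'=2/q$. Minkowski's integral inequality gives
\[
\|s\|_{2/q}\le C\int\bigl\|(u_j^q)_j\bigr\|_{2/q}=C\int S^q\le C.
\]
If $p>q$, then $r'=1$. We have $u_j\le S$, and $u_j\le Cb_j$ by \eqref{eq:sample} and \eqref{eq:LP}. At any point where $S>0$,
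\[
\sum_jb_j^{q-p}u_j^p\le C\sum_{j:b_j\le S}b_j^q+S^p\sum_{j:b_j>S}b_j^{q-p}\le CS^q,
\]
since both sums are geometric. Integrating finishes the proof.
\end{proof}

\begin{lem}\label{lem:stencil}
Let $(\gamma_s)$ be a stencil of order $n$ for round $t$, with radius less than $2^{i+1}$. Put $\mu_t(h)=h(x_t)-\sum_s\gamma_sh(x_s)$. For every $j\in\Z$,
\[
\sum_\nu|\mu_t(\psi_{j,\nu})|\le C\min\{1,2^{-n(j-i)}\},
\]
where $C$ depends only on $d$ and $n$.
\end{lem}

\begin{proof}
The left side is at most $(1+2^n)\sup_x\sum_\nu|\psi(x-\nu)|$, which handles $j\le i$. Suppose that $j>i$. The functional $\mu_t$ annihilates the Taylor polynomial of $\psi_{j,\nu}$ of degree $n-1$ at $x_t$. Therefore
\[
|\mu_t(\psi_{j,\nu})|\le C2^{-n(j-i)}\sup_{|x-2^{-j}x_t|\le1}|\nabla^n\psi(x-\nu)|.
\]
Since $\psi$ is a Schwartz function, the sum of these suprema over $\nu$ is bounded independently of $2^{-j}x_t$.
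\end{proof}

\begin{prop}\label{prop:upper}
There is a learner, depending only on $d$ and $n$, whose loss on $\W$ in Scenario~4 is at most $C\|w\|_r$ for every weight $g$, whenever $p\ge q$ and $0<\alpha<n$.
\end{prop}

\begin{proof}
For $\ell\in\Z$, put $\omega_\ell=(1+\ell^2)\min\{1,2^{-n\ell}\}$. For each $i\in\Z$, the learner keeps a separate copy of the algorithm of Theorem~\ref{thm:lin}, with index set $\Z\times\Z^d$. Copy $i$ is used in the set $T_i$ of rounds with $2^i\le\delta_t^{(n)}<2^{i+1}$. When $\delta_t^{(n)}=\infty$, the learner guesses $0$.

In a round $t\in T_i$, the learner chooses a stencil of least radius and gives copy $i$ the vector
\[
a_t=\Bigl(\frac{\mu_t(\psi_{j,\nu})}{C_0\,\omega_{j-i}}\Bigr)_{j,\nu}.
\]
By Lemma~\ref{lem:stencil}, we can choose $C_0=C_0(d,n)$ so that $\|a_t\|_1\le1$. The learner guesses $\sum_s\gamma_sf(x_s)$ plus the output of copy $i$. Once $f(x_t)$ is revealed, it gives that copy the label $\mu_t(f)$. The learner and the copy thus have the same error.

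By \eqref{eq:expand}, $\mu_t(f)=\langle\theta^{(i)},a_t\rangle$, where $\theta^{(i)}=(C_0\,\omega_{j-i}f_j(2^j\nu))_{j,\nu}$ does not depend on $t$. We have
\[
\|\theta^{(i)}\|_p^p=C_0^p\,2^{i\alpha p}\sum_\ell(2^{\ell\alpha}\omega_\ell)^p\,s_{i+\ell}.
\]
The series $\sum_\ell(2^{\ell\alpha}\omega_\ell)^p$ converges because $0<\alpha<n$. In particular, $\theta^{(i)}\in\ell^p$ by Lemma~\ref{lem:coef}. Theorem~\ref{thm:lin}, the monotonicity of $g$, and H\"older's inequality now give
\[
\sum_i\sum_{t\in T_i}g(\delta_t^{(n)})\,\eps_t^p
\le C\sum_\ell(2^{\ell\alpha}\omega_\ell)^p\sum_iw_is_{i+\ell}
\le C\|w\|_r\|s\|_{r'}.
\]
Apply Lemma~\ref{lem:coef} to the last factor.
\end{proof}

\section{Adversary strategies}\label{sec:lower}

In this section the uncounted inputs are $0,e_1,\dots,(k-1)e_1$. Fix any closed ball $B$ containing them. All our targets vanish on $B$, so the lower bounds hold even if the learner is told the whole restriction of the target to $B$.

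\begin{lem}\label{lem:signs}
Fix an input sequence and rounds $t_1<\dots<t_N$. Suppose that $h_i(x_s)=0$ whenever $s<t_i$. For every learner, there are signs $\sigma_i$ such that the target $\sum_i\sigma_ih_i$ gives $\eps_{t_i}\ge|h_i(x_{t_i})|$ for all $i$.
\end{lem}

\begin{proof}
Choose the signs in order. The guess in round $t_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. The two choices of $\sigma_i$ give labels in that round which differ by $2|h_i(x_{t_i})|$, and later signs do not affect this label.
\end{proof}

For the next two propositions, fix $z\in(0,1]$ with $g(nz)>0$. Constants in their proofs may depend on $z$, but not on $N$. The strategy for $p<q$ adapts the one in \cite{GSW}.

\begin{prop}\label{prop:low}
If $p<q$ or $\alpha\le0$, then $\opt'_p(\W)=\opt_p^{g,n}(\W)=\infty$.
\end{prop}

\begin{proof}
The adversary walks along the first axis in steps of length $z$, which is allowed in Scenario~1. After finitely many steps, every new input is at distance more than $1$ from $B$ and has $\delta_t^{(n)}\le nz$, by Observation~\ref{obs:line}.

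Suppose that $p<q$. At $N$ such inputs $u_1,\dots,u_N$, use the functions $h_i(x)=cN^{-1/q}\phi(2(x-u_i)/z)$. They are nonzero on disjoint sets, so all their signed sums lie in $\W$ for small $c$. By Lemma~\ref{lem:signs}, the loss is at least $c^pN^{1-p/q}$ in Scenario~1, and at least $g(nz)$ times this in Scenario~4.

Suppose that $\alpha\le0$. At one such input $u$, use
\[
h(x)=cN^{-1/q}\sum_{j=1}^N\phi\bigl(2^j(x-u)/z\bigr).
\]
The $k$th derivatives of the summands are nonzero on disjoint annuli. By \eqref{eq:scale}, each summand has seminorm at most $|\phi|_{k,q}$. Hence $h\in\W$ for small $c$, and Lemma~\ref{lem:signs} forces an error of at least $h(u)=cN^{1-1/q}$. In both cases, let $N\to\infty$.
\end{proof}

The next strategy hides a polynomial that a stencil of order $n$ need not detect.

\begin{prop}\label{prop:high}
If $\alpha\ge n$, then $\opt_p^{g,n}(\W)=\infty$. If $\alpha\ge1$ and $d\ge2$, then $\opt'_p(\W)=\infty$.
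\end{prop}

\begin{proof}
Let $P(x)=\prod_{i=0}^{n-1}(x\cdot e_d-iz)$, which has degree $n\le\alpha<k$. For $R\ge1$, the $k$th derivatives of $P(x)\phi(x/R)$ are $O(R^{n-k})$, and they vanish outside $\{R/2<|x|<R\}$. The seminorm of this product is therefore at most $CR^{n-\alpha}\le C$. The annuli for $R=2^jn$ are disjoint, so
\[
h(x)=cN^{-1/q}P(x)\sum_{j=1}^N\phi\Bigl(\frac{x}{2^jn}\Bigr)
\]
lies in $\W$ for small $c$. It vanishes at $ize_d$ for $0\le i<n$, and $h(nze_d)=c\,n!\,z^nN^{1-1/q}$.

Let $a=Le_1$, where the integer $L$ is so large that $h(\cdot-a)$ vanishes on $B$. The adversary presents $a+ize_d$ for $i=0,\dots,n$. The last round has $\delta_t^{(n)}\le nz$. Lemma~\ref{lem:signs}, applied to $h(\cdot-a)$, forces an error in that round which tends to infinity with $N$.

For the second claim, take $n=1$. Since $d\ge2$, the function $h(\cdot-a)$ vanishes on the whole first axis. The adversary can therefore reach $a$ in unit steps without revealing the sign.
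\end{proof}

\begin{prop}\label{prop:match}
If $p\ge q$ and $\alpha>0$, then $\opt_p^{g,n}(\W)\ge c\|w\|_r$.
\end{prop}

\begin{proof}
Fix $j$, put $\rho=2^j/n$, and choose $u$ at distance more than $2^j$ from $B$. The adversary presents $u+i\rho e_1$ for $i=1,\dots,n$, and then $u$. The last round has $\delta_t^{(n)}\le2^j$. By \eqref{eq:scale}, the function $c\rho^\alpha\phi((\cdot-u)/\rho)$ lies in $\W$, and Lemma~\ref{lem:signs} gives a loss of at least $g(2^j)c^p\rho^{\alpha p}$. This proves the claim when $r=\infty$. From now on, assume that $p=q<2$.

\smallskip\noindent\textbf{Step 1: the inputs.}
Put $\rho_j=2^j/(2n\sqrt d)$, and call the cells of the grid $\Lambda_j=2\rho_j\Z^d$ the cubes of level $j$. Fix $J\ge1$ and a cube $Q$ of level $J$ disjoint from $B$. Let $V$ be its volume, and let $U_j$ be the set of centers of the cubes of level $j$ in $Q$.

For $j=J,J-1,\dots,-J$, the adversary presents all unused points of $\Lambda_j$ within distance $2^j$ of $Q$, and then the points of $U_j$. Observation~\ref{obs:line}, with $v=2\rho_j(1,\dots,1)$ and $\tau=1/2$, shows that $\delta_t^{(n)}\le2^j$ at each $u\in U_j$. Every input before $u$ lies in $B$, $\Lambda_j$, or $U_j\setminus\{u\}$. Hence $\phi((\cdot-u)/\rho_j)$ vanishes at all of them.

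\smallskip\noindent\textbf{Step 2: the targets.}
For arbitrary signs $\sigma_u$, let
\[
F_j(x)=\sum_{u\in U_j}\sigma_u\,\rho_j^k\,\phi((x-u)/\rho_j).
\]
Let $D$ be a partial derivative of order $k$. The function $DF_j$ is supported in $Q$, is bounded by $C$, has Lipschitz constant at most $C2^{-j}$, and has integral zero on each cube of level $j$. For $i\le j$, subtracting a constant from $DF_j$ on each cube of level $i$ therefore gives
\[
\Bigl|\int DF_i\,DF_j\Bigr|\le C2^{i-j}V.
\]
Let $b=(b_j)_{|j|\le J}$ be nonnegative with $\|b\|_2=1$. Then $\|\sum_jb_jDF_j\|_2^2\le CV$. Since $q<2$, H\"older's inequality on $Q$ yields $|\sum_jb_jF_j|_{k,q}\le CV^{1/q}$. Thus $cV^{-1/q}\sum_jb_jF_j\in\W$ for every choice of signs.

\smallskip\noindent\textbf{Step 3: the loss.}
We have $|U_j|=V(2\rho_j)^{-d}$ and $kq-d=\alpha q$. By Lemma~\ref{lem:signs}, the loss is at least
\[
\sum_{|j|\le J}|U_j|\,g(2^j)\bigl(cV^{-1/q}b_j\rho_j^k\bigr)^q\asymp\sum_{|j|\le J}w_jb_j^q.
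\]
The vector $(b_j^q)$ ranges over the nonnegative unit vectors of $\ell^{2/q}$, whose dual is $\ell^r$. Maximize over $b$ and let $J\to\infty$.
\end{proof}

\section{The optimal loss in Scenarios 2--4}\label{sec:main}

\begin{thm}\label{thm:main}
Let $g$ be a weight. If $p\ge q$ and $0<\alpha<n$, then
\[
\opt_p^{g,n}(\W)\asymp\Gamma(g),
\]
with constants independent of $g$. A single learner, depending only on $d$ and $n$, attains the upper bound. For all other parameters, $\opt_p^{g,n}(\W)=\infty$.

In particular, $\opt^*_p(\W)$ is finite if and only if $p\ge q$ and $0<\alpha<1$.
\end{thm}

\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:match}, together with \eqref{eq:dyadic}, give the estimate. Propositions~\ref{prop:low} and~\ref{prop:high} cover the other parameters. For the last claim, take $n=1$ and note that $\Gamma(\mathbf 1_{(0,1]})<\infty$ when $\alpha>0$.
\end{proof}

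For example, take $q=2$. In odd dimensions, Scenarios~2 and~3 can handle only the order $k=(d+1)/2$. In even dimensions they can handle no order at all, so they fail for the thin-plate energy in the plane. With $k=1$, we can decide when the class left open in \cite{GSW} is learnable.

\begin{cor}\label{cor:grad}
Each of $\opt'_p(\widetilde\G_{q,d})$ and $\opt^*_p(\widetilde\G_{q,d})$ is finite if and only if $p\ge q>d$. In that range, $\opt_p^g(\widetilde\G_{q,d})\asymp\Gamma(g)$ with $\alpha=1-d/q$. Outside it, $\opt_p^g(\widetilde\G_{q,d})=\infty$ for every weight.
\end{cor}

\begin{proof}
If $p\ge q>d$, use Theorem~\ref{thm:main}, Observation~\ref{obs:closure}, and $\opt'_p\le\opt^*_p$. Otherwise, use Proposition~\ref{prop:low} and $\W\subseteq\widetilde\G_{q,d}$.
\end{proof}

On the line, this determines exactly which weights make $\G_q$ learnable. Here are two examples.

\begin{cor}
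\begin{enumerate}
\item For $g(z)=1/z$, the value $\opt^g_p(\G_q)$ is finite if and only if $q\le2$ and $p=q/(q-1)$.
\item Let $q<2$ and $b\ge0$, and put $g(z)=z^{1-q}(A+|\ln z|)^{-b}$ with $A=1+b/(q-1)$. Then $\opt_q^g(\G_q)$ is finite if and only if $b>1-q/2$.
\end{enumerate}
\end{cor}

\begin{proof}
In (1), finiteness of $\Gamma(g)$ requires $\alpha p=1$, which means $p=q/(q-1)$. This exponent is at least $q$ exactly when $q\le2$, and then $r=\infty$ and $\Gamma(g)=1$. In (2), the choice of $A$ makes $g$ nonincreasing. The integral in \eqref{eq:Gamma} becomes $\int_\R(A+|u|)^{-2b/(2-q)}\,du$.
\end{proof}

\section{When Scenarios 1 and 2 disagree}\label{sec:sc1}

In Proposition~\ref{prop:high}, the adversary travels along a line while changing the slope in a perpendicular direction. On $\R$ there is no such direction, and a walking adversary reveals the slope as it goes.

\begin{thm}\label{thm:sc1}
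The value $\opt'_p(\W)$ is finite if and only if $p\ge q$ and either $d=1$ or $0<\alpha<1$. Consequently, $\opt'_p(\W)<\infty=\opt^*_p(\W)$ holds exactly when $d=1$, $k\ge2$, and $p\ge q$.
\end{thm}

\begin{proof}
For $d\ge2$, the result follows from Propositions~\ref{prop:low} and~\ref{prop:high}, Theorem~\ref{thm:main}, and $\opt'_p\le\opt^*_p$. Let $d=1$, so that $\alpha>0$. Proposition~\ref{prop:low} covers $p<q$. Since $\sum\eps_t^p\le(\sum\eps_t^q)^{p/q}$ for $p\ge q$, it remains to bound the $q$-loss.

By induction on $t$, consecutive points of $\{x_0,\dots,x_t\}$ are at most $1$ apart. For $t\ge k$, the distance $\rho_t$ from $x_t$ to its $k$th nearest earlier input is therefore at most $k$. The learner guesses $P(x_t)$, where $P$ is the polynomial of degree less than $k$ that interpolates the $k$ nearest labels. Let $I_t=[x_t-\rho_t,x_t+\rho_t]$. By Rolle's theorem, each derivative of $f-P$ of order $0,\dots,k-1$ has a zero in $I_t$. Repeated integration and H\"older's inequality give
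\[
\eps_t^q\le\Bigl(|I_t|^{k-1}\int_{I_t}|f^{(k)}|\Bigr)^q\le|I_t|^{\alpha q}\int_{I_t}|f^{(k)}|^q.
\]

Consider the rounds with $2^{j-1}<\rho_t\le2^j$. A closed interval of length $2^{j-1}$ contains at most $k$ of their inputs, since otherwise the last of them would have $\rho_t\le2^{j-1}$. Hence each real number lies in at most $4k$ of the corresponding intervals $I_t$. Summing over $j$,
\[
\sum_{t\ge k}\eps_t^q\le4k\sum_{j:2^{j-1}<k}2^{(j+1)\alpha q}<\infty.\qedhere
\]
\end{proof}

\section{Exact values for $q=2$}\label{sec:exact}

We use the classical projection argument of \cite{FM,CLW}, which also underlies the action bound of \cite{KL}.

\begin{lem}\label{lem:proj}
Let $\theta$ lie in the unit ball of a real Hilbert space. A learner that guesses the values $\langle\theta,a_t\rangle$, for nonzero vectors $a_t$, can guarantee $\sum_t(\eps_t/\|a_t\|)^p\le1$ for all $p\ge2$.
\end{lem}

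\begin{proof}
Start with $\theta_0=0$ and guess $\langle\theta_t,a_t\rangle$. Let $\theta_{t+1}$ be the projection of $\theta_t$ onto the hyperplane $\{v:\langle v,a_t\rangle=\langle\theta,a_t\rangle\}$. Then $\|\theta-\theta_{t+1}\|^2=\|\theta-\theta_t\|^2-\eps_t^2/\|a_t\|^2$. Summing proves the case $p=2$, which implies the others.
\end{proof}

We apply this in the completion $H$ of $C_c^\infty(\R^d)$ under $|\cdot|_{k,2}$. The first result extends the formula for $\opt_2^g(\G_2)$ in \cite{GSW} to every odd dimension.

\begin{thm}\label{thm:odd}
Let $q=2$, $d=2k-1$, and $p\ge2$. With $\kappa_k=1/\bigl((4\pi)^{k-1}(k-1)!\bigr)$, we have
\[
\opt_p^g(\W)=\kappa_k^{p/2}\sup_{z>0}z^{p/2}g(z).
\]
\end{thm}

\begin{proof}
By Plancherel's theorem, $|f|_{k,2}^2=(2\pi)^{-d}\int|\zeta|^{2k}|\hat f|^2$. The functions $|\zeta|^k\hat f$ are dense among the Fourier transforms of real $L^2$ functions. Hence the functional $f\mapsto f(x)-f(y)$ on $H$ has squared norm
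\[
\frac{2}{(2\pi)^d}\int_{\R^d}\frac{1-\cos(\zeta\cdot(x-y))}{|\zeta|^{2k}}\,d\zeta=\kappa_k|x-y|.
\]
Here we used $\int_{\R^{2k-2}}(1+|v|^2)^{-k}dv=\pi^{k-1}/(k-1)!$ and $\int_\R(1-\cos u)u^{-2}du=\pi$. For the upper bound, use Lemma~\ref{lem:proj} to guess the difference between $f(x_t)$ and the label of the nearest earlier input.

For the lower bound, fix $z>0$ and choose $h\in\W$ with $h(ze_1)-h(0)$ close to $\sqrt{\kappa_kz}$. Subtract $h(0)\phi(\cdot/R)$ with $R$ large. By \eqref{eq:scale}, this changes the seminorm by $O(R^{-1/2})$, so after normalizing we may assume that $h(0)=0$. Choose $a$ so that $h(\cdot-a)$ vanishes on a ball containing the uncounted inputs. The adversary presents $a$ and $a+ze_1$, and we apply Lemma~\ref{lem:signs}.
\end{proof}

Let $N_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$, also known as the cardinal B-spline. Put $\beta_k=\int N_k^2$. Then $\beta_1=1$, $\beta_2=2/3$, $\beta_3=11/20$, and $\beta_k\sim\sqrt{3/(\pi k)}$ by the local limit theorem. The next result shows that on the line, raising the order drives the loss in Scenario~1 to zero, although it makes the loss in Scenario~2 infinite.

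\begin{thm}\label{thm:spline}
If $d=1$, $q=2$, and $p\ge2$, then $\opt'_p(\W)=\beta_k^{p/2}$.
\end{thm}

\begin{proof}
We use standard facts about divided differences \cite{dB}. For $h\in C^k$, the divided difference $h[z_0,\dots,z_k]$ is the integral of $h^{(k)}$ against a positive measure that depends only on the nodes. For unit spacing,
\begin{equation}\label{eq:diff}
k!\,h[y,y+1,\dots,y+k]=\int N_k(u)\,h^{(k)}(y+u)\,du.
\end{equation}

In a round $t\ge k$, put $x=x_t$. Choose earlier inputs $y_1,\dots,y_k$ that, together with $x$, are consecutive in $\{x_0,\dots,x_t\}$. Say that $b$ of them lie to the left of $x$. The error of polynomial interpolation at these inputs is the linear functional
\[
\mu(f)=f[x,y_1,\dots,y_k]\prod_i(x-y_i).
\]
We claim that its norm on $H$ is at most $\sqrt{\beta_k}$. Lemma~\ref{lem:proj} then gives the upper bound.

Given $f$, choose $h$ with $h^{(k)}=|f^{(k)}|$. Then
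\[
|\mu(f)|\le E:=h[x,y_1,\dots,y_k]\prod_i|x-y_i|.
\]
Write $Y=(y_2,\dots,y_k)$. All divided differences of $h$ of order $k$ are nonnegative, so $h[y,Y]$ is nondecreasing in $y$. Since
\[
|x-y_1|\,h[x,y_1,Y]=\bigl|h[y_1,Y]-h[x,Y]\bigr|,
\]
moving $y_1$ away from $x$ does not decrease $E$. The same holds for each $y_i$. Consecutive inputs are at most $1$ apart, so we can move the nodes outward to $x-b,\dots,x-1,x+1,\dots,x+k-b$. By \eqref{eq:diff} and the Cauchy--Schwarz inequality,
\[
E\le\frac{b!\,(k-b)!}{k!}\int N_k(u)\,|f^{(k)}(x-b+u)|\,du\le\sqrt{\beta_k}\,|f|_{k,2}.
\]

For the lower bound, let $h$ satisfy $h^{(k)}=N_k/\sqrt{\beta_k}$ and vanish at $0,\dots,k-1$. Then $\pm h\in\overline\W$ by Observation~\ref{obs:closure}, and \eqref{eq:diff} gives $h(k)=\sqrt{\beta_k}$. The adversary presents $0,1,\dots,k$, and Lemma~\ref{lem:signs} applies.
\end{proof}

Finally, the separation between Scenarios~1 and~2 persists under the exact rules of \cite{GSW}, in which only round $0$ is uncounted.

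\begin{cor}
Let $\mathcal H=\{f\in C^1(\R):|f'|\le1,\ f'\in\G_2\}$, and count every round $t\ge1$. Then $\opt'_2(\mathcal H)\le5/3$ and $\opt^*_2(\mathcal H)=\infty$.
\end{cor}

\begin{proof}
In Scenario~1, guessing $f(x_0)$ in round $1$ costs at most $1$. Theorem~\ref{thm:spline} with $k=2$ and Observation~\ref{obs:closure} bound the optimal cost of the remaining rounds by $2/3$.

In Scenario~2, let $u_i=3Ri$ and $h_i(x)=c(x-u_i)\phi((x-u_i)/R)$ for $1\le i\le N$, where $R\ge2$. These functions have disjoint supports. For a small $c$ independent of $R$, we have $|h_i'|\le1$ and $\int|h_i''|^2\le C/R$. For large $R$, all their signed sums therefore lie in $\mathcal H$. The adversary presents $u_1,u_1+1,u_2,u_2+1,\dots$. Since $h_i(u_i)=0$ and $h_i(u_i+1)=c$, Lemma~\ref{lem:signs} forces a loss of at least $c^2N$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Distance to the nearest earlier input controls the error only for classes whose scaling exponent $\alpha$ lies strictly between $0$ and $1$. The one exception among our classes is Scenario~1 on the line. Above this window no weight helps, but stencils of order $n>\alpha$ restore finite loss. Inside the window, the same learner is optimal up to constants for every weight.

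Several questions remain. Outside the cases in Section~\ref{sec:exact}, we have not determined how the constants depend on $d,k,p,q$, even for $\widetilde\G_{q,d}$. We have not treated $q=1$, where \eqref{eq:LP} fails. Our learner takes medians over an infinite product space, and it would be useful to know whether an efficient learner has the same guarantee. For $d\ge2$ and $\alpha\ge1$, one can also ask how fast the loss in Scenario~1 must grow with the number of rounds.

\begin{thebibliography}{99}

\bibitem{dB} C.~de Boor, Divided differences, \emph{Surv. Approx. Theory} 1 (2005), 46--69.

\bibitem{CLW} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, \emph{IEEE Trans. Neural Networks} 7 (1996), 604--619.

\bibitem{DT} A.~Dalalyan and A.~B. Tsybakov, Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity, \emph{Mach. Learn.} 72 (2008), 39--61.

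\bibitem{DMM} I.~Doron-Arad, I.~Mehalel, and E.~Mossel, Online realizable regression and applications for ReLU networks, COLT 2026, arXiv:2602.19172.

\bibitem{FM} V.~Faber and J.~Mycielski, Applications of learning theorems, \emph{Fund. Inform.} 15 (1991), 145--167.

\bibitem{FJ} M.~Frazier and B.~Jawerth, Decomposition of Besov spaces, \emph{Indiana Univ. Math. J.} 34 (1985), 777--799.

\bibitem{GSW} J.~Geneson, K.~Singh, and A.~Wang, Online learning of smooth functions on $\R$, arXiv:2604.03525.

\bibitem{GZ} J.~Geneson and E.~Zhou, Online learning of smooth functions, \emph{Theoret. Comput. Sci.} 979 (2023), 114203.

\bibitem{Ger} S.~Gerchinovitz, Sparsity regret bounds for individual sequences in online linear regression, \emph{J. Mach. Learn. Res.} 14 (2013), 729--769.

\bibitem{Gra} L.~Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.

\bibitem{Jaw} B.~Jawerth, Some observations on Besov and Lizorkin--Triebel spaces, \emph{Math. Scand.} 40 (1977), 94--104.

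\bibitem{KL} D.~Kimber and P.~M. Long, On-line learning of smooth functions of a single variable, \emph{Theoret. Comput. Sci.} 148 (1995), 141--156.

\bibitem{Lep} O.~V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{LGW} P.~Liautaud, P.~Gaillard, and O.~Wintenberger, Minimax adaptive online nonparametric regression over Besov spaces, arXiv:2505.19741.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth, The weighted majority algorithm, \emph{Inform. and Comput.} 108 (1994), 212--261.

\bibitem{LPS} A.~Liu, R.~Paes Leme, and J.~Schneider, Optimal contextual pricing and extensions, SODA 2021, arXiv:2003.01703.

\bibitem{Long} P.~M. Long, Improved bounds about on-line learning of smooth functions of a single variable, \emph{Theoret. Comput. Sci.} 241 (2000), 25--35.

\bibitem{RS} A.~Rakhlin and K.~Sridharan, Online nonparametric regression, COLT 2014, arXiv:1402.2594.

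\bibitem{Wen} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\bibitem{Xie} W.~Xie, Worst-case error bounds for online learning of smooth functions, arXiv:2502.16388.

\end{thebibliography}

\end{document}
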